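# Sharp Generalization Bounds for Deep RKHM with Logarithmic Dependence on the Output Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep reproducing kernel Hilbert $C^*$-module (deep RKHM) is a composition of kernel models with values in the $d\times d$ matrices. Hashimoto, Ikeda, and Kadri bounded its generalization error by $O(B\sqrt{d/n})$, where $n$ is the sample size and $B$ is the product of the norms of the layers, measured through Perron–Frobenius operators. We improve this to $O(B\sqrt{(\log d)/n})$ for the same model and loss. When the first kernel is separable, we obtain $O((B+\sqrt{\log d})/\sqrt n)$, so the factor that grows with depth is not multiplied by any function of the dimension. Both rates are optimal up to absolute constants, simultaneously in $n$, $d$, the depth, and the layer norms. The proofs rest on two inequalities for random matrix series, one derived by second quantization and the other from permanents.

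## 1 Introduction

Deep kernel methods compose functions taken from reproducing kernel spaces. Hashimoto, Ikeda, and Kadri [1] introduced a matrix-valued version, deep RKHM, and described the composition of its layers by a product of Perron–Frobenius operators. Their main theorem is a generalization bound for the squared loss measured in the operator norm.

The output dimension enters that bound through the trace of the first kernel, which typically contributes a factor $\sqrt d$. Later operator-theoretic studies treat deep vector-valued kernel models and multi-task networks [2, 3], and they also rely on trace factors. Logarithmic dependence on the number of outputs is available for losses that are Lipschitz in the $\ell_\infty$ norm [4]. For the Euclidean squared loss, however, that Lipschitz constant is itself of order $\sqrt d$.

In this paper, we determine the worst-case dependence on the dimension and on the layer norms. We obtain the following results.

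- For arbitrary kernels, we replace the average trace $\tau$ in [1] by $\kappa\log(1+\tau/\kappa)$, where $\kappa$ bounds the operator norm of the first kernel on the sample (Theorem 4.1). The bound is uniform over the class and controls the whole matrix of errors.
- For a separable first kernel, we show that depth and dimension contribute additively (Theorem 4.5).
- We prove matching lower bounds at every depth (Theorem 5.1). We also show that a uniform bound needs a term involving the dimension of the labels, which is absent from [1] (Proposition 5.3).

| Bound | General first kernel | Separable first kernel |
|---|---|---|
| Trace bound [1] | $B\sqrt{d/n}$ | $B\sqrt{d/n}$ |
| Matrix concentration (Section 6.1) | $B\sqrt{\log(dB)/n}$ | $B\sqrt{\log(dB)/n}$ |
| This paper, upper and lower | $B\sqrt{(\log d)/n}$ | $(B+\sqrt{\log d})/\sqrt n$ |

*Table 1: Rates for $d\times d$ outputs when kernels, outputs, and labels are bounded by $1$, with $d\ge2$ and $B\ge1$. All rates are truncated at $1$.*

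## 2 Preliminaries

### 2.1 RKHM and Perron–Frobenius operator

Let $\mathcal A=\mathbb C^{d\times d}$. An $\mathcal A$-valued positive definite kernel $k$ has the feature map $\phi(x)=k(\cdot,x)$. Its RKHM is the completion of the finite sums $\sum_i\phi(x_i)c_i$, $c_i\in\mathcal A$, under the inner product $\langle\phi(x)c,\phi(x')c'\rangle=c^*k(x,x')c'$ and the norm $\|u\|=\|\langle u,u\rangle\|^{1/2}$. We have $\langle\phi(x),u\rangle=u(x)$ and $\|\langle u,v\rangle\|\le\|u\|\|v\|$. The kernel is *separable* if $k=\tilde ka$ for a scalar positive definite kernel $\tilde k$ and a matrix $a\succeq0$.

Given feature maps $\phi_1,\phi_2$ and a map $f$ between their domains, the Perron–Frobenius operator $P_f$, when it exists, is the $\mathcal A$-linear operator with $P_f\phi_1(x)=\phi_2(f(x))$.

### 2.2 Known inequalities

Throughout, $\sigma_i$ and $\sigma_{il}$ are independent uniform signs. We use the following published results.

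**(F1)** [5, Theorem 3.3 and its proof]. Let $\mathcal H$ be a class of $[0,M]$-valued functions and let $z_1,\dots,z_n$ be i.i.d. Put $\Psi=\sup_{h}(\mathbb Eh-\frac1n\sum_ih(z_i))$ and $\hat R=\frac1n\mathbb E_\sigma\sup_h\sum_i\sigma_ih(z_i)$. Then $\mathbb E\Psi\le2\mathbb E\hat R$, and $\Psi\le2\hat R+3M\sqrt{\log(2/\delta)/(2n)}$ with probability at least $1-\delta$.

**(F2)** [6, Corollary 4]. If $h:\mathbb R^d\to\mathbb R$ is $\ell$-Lipschitz and $U\subset(\mathbb R^d)^n$ is bounded, then
$$\mathbb E\sup_{u\in U}\sum_i\sigma_ih(u_i)\le\sqrt2\,\ell\;\mathbb E\sup_{u\in U}\sum_{i,l}\sigma_{il}u_{il}.$$
For $d=1$, the factor $\sqrt2$ can be omitted (Talagrand's contraction lemma; see [5]).

**(F3)** [7, Theorem 1 and Definition 1]. If $G\in\mathbb C^{m\times m}$ is positive semidefinite, then
$$\inf\{\det\Delta:\Delta\text{ diagonal},\ \Delta\succeq G\}\le e^{(1+\gamma)m}\operatorname{per}G,$$
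where $\operatorname{per}$ is the permanent and $\gamma$ is Euler's constant.

**Notation.** For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm, and $|a|^2=a^*a$. Inner products are conjugate-linear in the first argument. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide only absolute constants. As usual, kernels and suprema are assumed measurable. The proofs are in Appendix A.

## 3 Deep RKHM

We use the model of [1]. Let $\mathcal A_0,\dots,\mathcal A_L$ be $C^*$-subalgebras of $\mathcal A$. Let $k_j:\mathcal A_{j-1}\times\mathcal A_{j-1}\to\mathcal A_j$ be positive definite kernels with feature maps $\phi_j$. Write $\mathcal M_j$ and $\tilde{\mathcal M}_j$ for the RKHMs of $k_j$ over $\mathcal A_j$ and over $\mathcal A$.

Fix $B_1,\dots,B_L>0$. For $j<L$, let $\mathcal F_j$ consist of the $\mathbb R^{d\times d}$-valued $f\in\mathcal M_j$ for which $P_f:\tilde{\mathcal M}_j\to\tilde{\mathcal M}_{j+1}$ exists and has norm at most $B_j$. Let $\mathcal F_L$ consist of the $\mathbb R^{d\times d}$-valued $f\in\mathcal M_L$ with $\|f\|\le B_L$. The class under study, assumed nonempty, is
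$$\mathcal F_L^{\rm deep}=\{f_L\circ\cdots\circ f_1:f_j\in\mathcal F_j\}.$$

As in [1], assume that $\|k_L(x,x)\|\le D$ for all $x$. The samples $(x_i,y_i)$ are i.i.d. copies of $(x,y)$, where $y$ is a real matrix with $\|y\|\le E$. Put
$$B=B_1\cdots B_L,\qquad C=\sqrt D\,B_L .$$
By the reproducing property, $\|f(x)\|\le C$ for all $f\in\mathcal F_L^{\rm deep}$. The true and empirical error matrices are
$$\Lambda(f)=\mathbb E|f(x)-y|^2,\qquad\hat\Lambda(f)=\frac1n\sum_i|f(x_i)-y_i|^2 .$$
We also set
$$\tau=\frac1n\sum_i\operatorname{tr}k_1(x_i,x_i),\qquad\kappa=\max_i\|k_1(x_i,x_i)\|,\qquad\bar\kappa=\frac1n\sum_i\|k_1(x_i,x_i)\|.$$

**The existing bound.** Theorem 4.5 of [1] states that, with probability at least $1-\delta$,
$$\|\Lambda(f)\|\le\|\hat\Lambda(f)\|+4\sqrt2\,(C+E)B\sqrt{\frac\tau n}+6(C+E)^2\sqrt{\frac{\log(2/\delta)}{2n}}.\tag{1}$$
If $f$ is fixed before sampling, (1) follows from Hoeffding's inequality along a top eigenvector of $\Lambda(f)$. A trained model requires one event on which the bound holds for all $f$. Our bounds are of this uniform kind.

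## 4 Generalization Bound

For $\delta\in(0,1)$, write $\varepsilon_n(\delta)=3(C+E)^2\sqrt{\log(4/\delta)/(2n)}$. This is smaller than the last term of (1).

### 4.1 Bound for general kernels

**Theorem 4.1.** *Let $\Gamma=\kappa\log(1+\tau/\kappa)$, with $\Gamma=0$ if $\kappa=0$. With probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F_L^{\rm deep}}\|\Lambda(f)-\hat\Lambda(f)\|\le8(C+2E)B\sqrt{\frac\Gamma n}+E^2\sqrt{\frac{8\log d}n}+\varepsilon_n(\delta).$$

We always have $\Gamma\le\min\{\tau,\kappa\log(1+d)\}$. For example, if $k_1(x,x)=I$, then $\tau=d$ and $\Gamma=\log(1+d)$. The middle term cannot be deleted, by Proposition 5.3.

The theorem follows from two lemmas and one proposition. The first lemma splits the loss into three parts. With suprema over $f\in\mathcal F_L^{\rm deep}$ and unit vectors $p\in\mathbb R^d$, put
$$R_2=\mathbb E_\sigma\sup_{f,p}\sum_i\sigma_i\|f(x_i)p\|^2,\qquad R_1=\mathbb E_\sigma\sup_{f,p}\Big|\sum_i\sigma_i\langle f(x_i)p,y_ip\rangle\Big|,$$
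$$R_0=\mathbb E_\sigma\sup_p\sum_i\sigma_i\|y_ip\|^2,\qquad R=R_2+2R_1+R_0 .$$

**Lemma 4.2.** *With probability at least $1-\delta$, we have $\sup_f\|\Lambda(f)-\hat\Lambda(f)\|\le2R/n+\varepsilon_n(\delta)$. Moreover,*
$$\mathbb E\sup_f\big(\|\Lambda(f)\|-\|\hat\Lambda(f)\|\big)\le\frac2n\mathbb ER\qquad\text{and}\qquad R_0\le E^2\sqrt{2n\log d}.$$

The second lemma restates the Perron–Frobenius argument of [1] in Hilbert space terms.

**Lemma 4.3.** *Let $H$ be a finite-dimensional Hilbert space and let $\Phi_i:\mathbb C^d\to H$ satisfy $\Phi_i^*\Phi_j=k_1(x_i,x_j)$. For every $f\in\mathcal F_L^{\rm deep}$ and every unit vector $p$, there is $w\in H$ with $\|w\|\le B$ and $f(x_i)p=\Phi_i^*w$ for all $i$.*

Such maps $\Phi_i$ exist because the block Gram matrix is positive semidefinite. Thus $R_2$ is a supremum of random quadratic forms over a subset of a ball. The following inequality exploits the size of the forms on that subset.

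**Proposition 4.4.** *Let $M_1,\dots,M_n$ be Hermitian $m\times m$ matrices and let $T\subset\mathbb C^m$ be nonempty. Suppose that $b,v_0,v_2,v_4>0$ satisfy, for all $w\in T$,*
$$\|w\|\le b,\qquad\sum_i\|M_i\|_{\rm HS}^2\le v_0,\qquad\sum_i\|M_iw\|^2\le v_2,\qquad\sum_i\langle w,M_iw\rangle^2\le v_4 .$$
*If $r\ge1$ and $v_0v_4\le2rv_2^2$, then*
$$\mathbb E\sup_{w\in T}\sum_i\sigma_i\langle w,M_iw\rangle\le4b\sqrt{v_2\log(1+r)}.$$

Neither the ambient dimension $m$ nor the radius $b$ appears in the logarithm.

### 4.2 Bound for separable kernels

Separable kernels are the principal example in [1]. For them, the dimension disappears from the term containing $B$. Only the first kernel needs to be separable.

**Theorem 4.5.** *Assume that $k_1$ is separable. With probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F_L^{\rm deep}}\|\Lambda(f)-\hat\Lambda(f)\|\le48(C+E)\,\frac{B\sqrt{\bar\kappa}+E\sqrt{\log d}}{\sqrt n}+\varepsilon_n(\delta).$$

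The difficult term is $R_1$, because the labels need not commute. We control it with the next proposition, in which $\chi\otimes y$ denotes the map $p\mapsto\chi\otimes yp$.

**Proposition 4.6.** *Let $\chi_1,\dots,\chi_n$ be vectors in a Hilbert space, let $S=\sum_i\chi_i\chi_i^*$, and let $y_i\in\mathbb C^{d\times d}$ satisfy $\|y_i\|\le E$. Then*
$$\mathbb E\Big\|\sum_i\sigma_i\,\chi_i\otimes y_i\Big\|\le8.3\,E\sqrt{\operatorname{tr}S+\|S\|\log d}.$$

**Lemma 4.7.** *If $k_1$ is separable, then*
$$R_2\le\sqrt{2\pi}\,CB\sqrt{n\bar\kappa},\qquad R_1\le12E\sqrt n\,\big(B\sqrt{\bar\kappa}+C\sqrt{\log d}\big).$$

## 5 Optimality of the Bounds

Fix $n,d,L,B_1,\dots,B_L$, and $E$. We normalize the kernels by $\|k_1(x,x)\|\le1$ and $\|k_L(x,x)\|\le1$, so that $C=B_L$. Let $W$ be the supremum of
$$\mathbb E\sup_{f\in\mathcal F_L^{\rm deep}}\big(\|\Lambda(f)\|-\|\hat\Lambda(f)\|\big)$$
over all subalgebras, normalized kernels, and distributions allowed in Section 3. Let $W_{\rm sep}$ be the same supremum with $k_1$ separable. These quantities measure the one-sided gap in (1), so the lower bounds also apply to the two-sided deviations in Section 4.

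**Theorem 5.1.** *Let $n,L\ge1$, $d\ge2$, and $0\le E\le C\le B$. Then*
$$W\asymp C\min\Big\{C,\;B\sqrt{\frac{\log d}n}\Big\},$$
$$W_{\rm sep}\asymp C\min\Big\{C,\;\frac B{\sqrt n}\Big\}+CE\min\Big\{1,\sqrt{\frac{\log d}n}\Big\}.$$

In particular, let $C=E=1$ and let $\epsilon$ be small. The sample size needed for a worst-case expected gap of $\epsilon$ has order $B^2(\log d)/\epsilon^2$ in general, and order $(B^2+\log d)/\epsilon^2$ in the separable case.

The lower bounds use hidden layers that attain the full product of the norms.

**Lemma 5.2.** *Let $\mathcal A_j=\mathcal A$ for all $j$, and let $k_1$ be normalized. There are kernels $k_2,\dots,k_L$, with $k_L$ normalized, such that $\mathcal F_L^{\rm deep}$ contains every $\mathbb R^{d\times d}$-valued $h\in\mathcal M_1$ with $\|h\|\le B$ and $\sup_x\|h(x)\|\le B_L$.*

The trace of the kernel alone cannot control the uniform gap.

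**Proposition 5.3.** *Let $B_1=\dots=B_L=D=E=1$ and $d\ge1+3\cdot2^n$. There are kernels and a distribution such that $\tau=1$ and, with probability at least $0.95$,*
$$\sup_{f\in\mathcal F_L^{\rm deep}}\big(\|\Lambda(f)\|-\|\hat\Lambda(f)\|\big)\ge\tfrac12 .$$

Hence (1) does not hold uniformly in $f$ for all kernels. Its proof in [1] uses an event that depends on the direction $p$, whereas the relevant direction varies with $f$. This is why Lemma 4.2 keeps $p$ inside the supremum.

## 6 Connection and Comparison with Existing Studies

### 6.1 Comparison to matrix concentration

Consider normalized kernels with $C\le B$, and put $M_i=\Phi_i\Phi_i^*$. Intrinsic-dimension inequalities [8, 9] can be applied to $R_2\le B^2\,\mathbb E\|\sum_i\sigma_iM_i\|$. They give the order $B^2\sqrt{n\log(1+d)}$, which squares the product of the layer norms. If one first conjugates by $(B^{-2}I+(nC^2)^{-1}\sum_iM_i)^{-1/2}$, they give the order $CB\sqrt{n\log(1+dB^2/C^2)}$.

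When all $B_j$ equal a constant greater than one, the last logarithm grows linearly in $L$. Proposition 4.4 removes this loss, and Lemma 4.7 removes the logarithm from $R_2$ entirely.

### 6.2 Connection with PAC-Bayesian and Fock space methods

Catoni and Giulini [10] and Zhivotovskiy [11] control random quadratic forms by adding Gaussian noise to the parameter and paying a relative entropy. The proof of Proposition 4.4 follows this scheme with the displaced thermal states of quantum optics in place of Gaussian measures. Thermal noise of level $\nu$ costs $\log(1+1/\nu)$ per unit of squared displacement, while Gaussian noise of variance $\nu$ costs order $1/\nu$. At $\nu=1/d$, this is the difference between $\log d$ and $d$.

The trace exponential estimate we use is due to Oliveira [12]. Quantum information quantities appear in the generalization bounds of Caro et al. [13] for learning from quantum data. Bandeira et al. [14] derive matrix concentration inequalities on Fock spaces whose modes represent the random coefficients. In our argument, the modes represent the coordinates of the parameter.

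## 7 Conclusion and Limitations

We determined the worst-case uniform generalization gap of deep RKHM up to absolute constants, for general and for separable first kernels. The upper bounds hold for all parameter values. We proved their optimality for $E\le C\le B$, and we do not claim it when the labels are much larger than the model outputs. The lower bounds use specially constructed kernels, so a particular kernel or training algorithm may do better. As in [1], the class is defined through bounded Perron–Frobenius operators, and boundedness must be checked for the kernels in use.

## A Proofs

### A.1 General kernels

**Lemma A.1** (Oliveira [12]). *For Hermitian operators $X_1,\dots,X_n$ on a finite-dimensional space $V$,*
$$\mathbb E\operatorname{tr}\exp\Big(\sum_i\big(\sigma_iX_i-\tfrac12X_i^2\big)\Big)\le\dim V .$$

*Proof.* For Hermitian $A$ and $X$, the Golden–Thompson inequality gives
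$$\mathbb E\operatorname{tr}e^{A+\sigma X-X^2/2}\le\operatorname{tr}\big(e^A\cosh(X)e^{-X^2/2}\big)\le\operatorname{tr}e^A .$$
Apply this to one sign at a time. ∎

**Proof of Lemma 4.2.** The functions $h_{f,p}(x,y)=\|(f(x)-y)p\|^2$ take values in $[0,M]$, where $M=(C+E)^2$. Expanding the square shows that their empirical Rademacher complexity is at most $R/n$. By symmetry of the signs, the same holds for the functions $M-h_{f,p}$.

The matrix $\Lambda(f)-\hat\Lambda(f)$ is real symmetric, and its quadratic form at $p$ is $\mathbb Eh_{f,p}-\frac1n\sum_ih_{f,p}(x_i,y_i)$. Applying (F1) to both classes with $\delta/2$ proves the first claim. The second follows from (F1) and $\|\Lambda\|-\|\hat\Lambda\|\le\lambda_{\max}(\Lambda-\hat\Lambda)$.

Finally, apply Lemma A.1 to $X_i=\lambda y_i^*y_i$ with $\lambda>0$. Jensen's inequality gives $\lambda R_0\le\log d+n\lambda^2E^4/2$. Optimizing $\lambda$ proves the last claim. ∎

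**Proof of Lemma 4.3.** For $v_1,\dots,v_n\in\mathbb C^d$, put $u=\sum_i\phi_1(x_i)v_ip^*\in\tilde{\mathcal M}_1$. Then $\langle u,u\rangle=\|\sum_i\Phi_iv_i\|^2pp^*$. The reproducing property gives
$$\langle P_{f_{L-1}}\cdots P_{f_1}u,f_L\rangle=\sum_ipv_i^*f(x_i).$$
Multiplying by $p^*$ on the left and $p$ on the right, we obtain
$$\Big|\sum_i\langle v_i,f(x_i)p\rangle\Big|\le B\Big\|\sum_i\Phi_iv_i\Big\|.$$
Hence $\sum_i\Phi_iv_i\mapsto\sum_i\langle v_i,f(x_i)p\rangle$ is a well-defined conjugate-linear functional of norm at most $B$ on a subspace of $H$. Its Riesz representative is the required $w$. ∎

**Proof of Proposition 4.4.** We first show that, for any Hermitian $M_i$ and any $\nu>0$,
$$\mathbb E\exp\sup_{z\in\mathbb C^m}\Big\{\sum_i\Big(\sigma_i\langle z,M_iz\rangle-\tfrac12V(M_i,z)\Big)-\|z\|^2\log(1+1/\nu)\Big\}\le1,\tag{2}$$
where
$$V(M,z)=\langle z,Mz\rangle^2+(1+2\nu)\|Mz\|^2+\nu(1+\nu)\|M\|_{\rm HS}^2 .$$

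*Step 1: Second quantization.* On the Schwartz functions in $L^2(\mathbb R^m)$, let $a_j=(t_j+\partial_j)/\sqrt2$ and $a_j^*=(t_j-\partial_j)/\sqrt2$. The Hermite functions $(e_\alpha)_{\alpha\in\mathbb N_0^m}$ form an orthonormal basis with
$$a_je_\alpha=\sqrt{\alpha_j}\,e_{\alpha-1_j},\qquad a_j^*e_\alpha=\sqrt{\alpha_j+1}\,e_{\alpha+1_j},$$
where $1_j$ is the $j$th unit multi-index. The operator $N=\sum_ja_j^*a_j$ acts as $k$ on the finite-dimensional space $\mathcal V_k=\operatorname{span}\{e_\alpha:|\alpha|=k\}$. For Hermitian $M$, the operator
$$X_M=\sum_{j,l}M_{jl}a_j^*a_l-\nu\operatorname{tr}M$$
is symmetric and preserves every $\mathcal V_k$.

For $z\in\mathbb C^m$, define the unitary operator
$$(U_zh)(t)=e^{\mathrm i\sqrt2\,\operatorname{Im}z\cdot t}\,h(t-\sqrt2\operatorname{Re}z).$$
It preserves the Schwartz space and satisfies $U_z^*a_jU_z=a_j+z_j$. Put $u_\alpha=U_ze_\alpha$.

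Finally, let $q=\nu/(1+\nu)$ and $\rho_\alpha=(1-q)^mq^{|\alpha|}$. Under the probability distribution $\rho$, the coordinates $\alpha_j$ are independent geometric variables with mean $\nu$ and variance $\nu(1+\nu)$.

*Step 2: Two moments.* Substituting $a_j+z_j$ for $a_j$ gives
$$\begin{aligned}U_z^*X_MU_ze_\alpha={}&\Big(\langle z,Mz\rangle+\sum_jM_{jj}(\alpha_j-\nu)\Big)e_\alpha+\sum_{j\ne l}M_{jl}\sqrt{(\alpha_j+1)\alpha_l}\;e_{\alpha+1_j-1_l}\\&+\sum_j(Mz)_j\sqrt{\alpha_j+1}\;e_{\alpha+1_j}+\sum_j\overline{(Mz)_j}\sqrt{\alpha_j}\;e_{\alpha-1_j}.\end{aligned}$$
The basis vectors on the right are all distinct. Averaging the coefficient of $e_\alpha$, and then the sum of the squared moduli of all coefficients, yields
$$\sum_\alpha\rho_\alpha\langle u_\alpha,X_Mu_\alpha\rangle=\langle z,Mz\rangle,\qquad\sum_\alpha\rho_\alpha\|X_Mu_\alpha\|^2=V(M,z).\tag{3}$$
The same substitution gives $\langle u_\alpha,Nu_\alpha\rangle=|\alpha|+\|z\|^2$.

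*Step 3: The variational argument.* Let
$$Y=\sum_i\big(\sigma_iX_{M_i}-\tfrac12X_{M_i}^2\big),\qquad K=Y+(\log q)N+m\log(1-q).$$
Diagonalizing $K$ on each $\mathcal V_k$ gives an orthonormal basis $(h_\beta)$ of Schwartz eigenfunctions with real eigenvalues $\mu_\beta$. The quantity $Z=\sum_\beta e^{\mu_\beta}$ does not depend on $z$. Lemma A.1, applied on each $\mathcal V_k$, gives
$$\mathbb EZ\le\sum_k(1-q)^mq^k\dim\mathcal V_k=1 .$$

By Parseval's identity, $\langle u_\alpha,Ku_\alpha\rangle=\sum_\beta\mu_\beta|\langle h_\beta,u_\alpha\rangle|^2$, with absolute convergence. Jensen's inequality and summation over $\alpha$ give $\sum_\alpha e^{\langle u_\alpha,Ku_\alpha\rangle}\le Z$. A second use of Jensen's inequality gives
$$\log Z\ge\sum_\alpha\rho_\alpha\big(\langle u_\alpha,Ku_\alpha\rangle-\log\rho_\alpha\big)=\sum_\alpha\rho_\alpha\langle u_\alpha,Yu_\alpha\rangle+\|z\|^2\log q .$$
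These series converge absolutely, because the factors multiplying $\rho_\alpha$ grow polynomially in $|\alpha|$. By (3), the right-hand side is the expression in braces in (2). Since $z$ is arbitrary, (2) follows.

*Step 4: Scaling.* For $\lambda,s>0$, apply (2) to the matrices $\lambda sM_i$ and restrict to $z=w/\sqrt s$ with $w\in T$. By Jensen's inequality,
$$\mathbb E\sup_{w\in T}\sum_i\sigma_i\langle w,M_iw\rangle\le\frac\lambda2\big(v_4+s(1+2\nu)v_2+s^2\nu(1+\nu)v_0\big)+\frac{b^2\log(1+1/\nu)}{\lambda s}.$$
Minimizing over $\lambda$ and then over $s$ gives the bound
$$b\Big[2\log(1+1/\nu)\Big((1+2\nu)v_2+2\sqrt{\nu(1+\nu)v_0v_4}\Big)\Big]^{1/2}.$$
Take $\nu=1/r\le1$. The inner sum is then at most $3v_2+4v_2$, and $\sqrt{14}<4$. ∎

**Proof of Theorem 4.1.** By Lemma 4.2, it suffices to prove
$$R_2\le4CB\sqrt{n\Gamma},\qquad R_1\le4EB\sqrt{n\Gamma}.\tag{4}$$
Lemma 4.3 gives $R_1\le B\,\mathbb E_\sigma\|\sum_i\sigma_i\Phi_iy_i\|$. It also shows that $R_1=R_2=0$ if $\kappa=0$. Assume $\kappa>0$ and put $r=\tau/\kappa$.

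Suppose first that $r\ge1$. For $R_2$, use Proposition 4.4 with $M_i=\Phi_i\Phi_i^*$ and
$$T=\{w:\|w\|\le B,\ \|\Phi_i^*w\|\le C\text{ for all }i\}.$$
We may take $b=B$, $v_4=nC^4$, $v_2=n\kappa C^2$, and $v_0=n\kappa\tau$. Then $v_0v_4=rv_2^2$, and the first bound in (4) follows.

For $R_1$, let $T$ be the unit sphere of $H\oplus\mathbb C^d$ and let
$$M_i=\begin{pmatrix}0&\Phi_iy_i\\y_i^*\Phi_i^*&0\end{pmatrix}.$$
The supremum in Proposition 4.4 is then $\|\sum_i\sigma_i\Phi_iy_i\|$. We may take $b=1$, $v_4=v_2=n\kappa E^2$, and $v_0=2n\tau E^2$, the case $E=0$ being trivial. Then $v_0v_4=2rv_2^2$, and the second bound follows.

Now suppose that $r<1$, so that $\Gamma\ge\tau\log2$. The function $u\mapsto\min\{\|u\|,C\}^2$ is $2C$-Lipschitz. Hence (F2) and Lemma 4.3 give
$$R_2\le2\sqrt2\,CB\;\mathbb E\Big\|\sum_{i,l}\sigma_{il}\Phi_ie_l\Big\|\le2\sqrt2\,CB\sqrt{n\tau},$$
where $(e_l)$ is the standard basis of $\mathbb C^d$. Bounding the operator norm by the Hilbert–Schmidt norm gives $R_1\le EB\sqrt{n\tau}$. Since $2\sqrt{2/\log2}<4$, (4) holds again. ∎

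### A.2 Separable kernels

**Proof of Proposition 4.6.** By scaling, assume $E=1$. Put $K_i=\chi_i\otimes y_i$ and $X=\sum_ig_iK_i$, where the $g_i$ are independent standard complex Gaussians. Fix an integer $m\ge1$. Wick's formula gives
$$\mathbb E\operatorname{tr}(X^*X)^m=\sum_{\mathbf i\in[n]^m}\sum_{\omega\in\mathfrak S_m}\operatorname{tr}\prod_{u=1}^mK_{i_u}^*K_{i_{\omega(u)}} .$$
Averaging over the reorderings of $\mathbf i$, we can write this as $\frac1{m!}\sum_{\mathbf i}c_{\mathbf i}$, where
$$c_{\mathbf i}=\sum_{\omega,\omega'\in\mathfrak S_m}\operatorname{tr}\prod_{u=1}^mK^*_{i_{\omega'(u)}}K_{i_{\omega(u)}} .$$
The number $c_{\mathbf i}$ is the coefficient of $s_1\cdots s_mt_1\cdots t_m$ in the polynomial
$$F(s,t)=\operatorname{tr}\Big[\Big(\sum_us_uK_{i_u}^*\Big)\Big(\sum_ut_uK_{i_u}\Big)\Big]^m .$$

Let $G_{\mathbf i}=(\langle\chi_{i_u},\chi_{i_v}\rangle)_{u,v}$, and let $\Delta\succeq G_{\mathbf i}$ be diagonal with positive entries $\Delta_u$. Suppose that $|t_u|=\Delta_u^{-1/2}$. Since $G_{\mathbf i}\otimes I\preceq\Delta\otimes I$, every unit vector $p$ satisfies
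$$\Big\|\sum_ut_u\chi_{i_u}\otimes y_{i_u}p\Big\|^2\le\sum_u\Delta_u|t_u|^2\|y_{i_u}p\|^2\le m .$$
Thus $|F|\le dm^m$ on the torus $|s_u|=|t_u|=\Delta_u^{-1/2}$. Cauchy's coefficient estimate gives $|c_{\mathbf i}|\le dm^m\det\Delta$. Taking the infimum over $\Delta$, and using (F3) and $m^m\le e^mm!$, we obtain
$$\mathbb E\|X\|^{2m}\le d\,e^{(2+\gamma)m}\sum_{\mathbf i}\operatorname{per}G_{\mathbf i}.$$

Let $c(\omega)$ be the number of cycles of $\omega$. After summation over $\mathbf i$, a cycle of length $\ell$ contributes the factor $\operatorname{tr}S^\ell\le\|S\|^{\ell-1}\operatorname{tr}S$. Therefore
$$\sum_{\mathbf i}\operatorname{per}G_{\mathbf i}\le\sum_{\omega\in\mathfrak S_m}(\operatorname{tr}S)^{c(\omega)}\|S\|^{m-c(\omega)}=\prod_{j=0}^{m-1}\big(\operatorname{tr}S+j\|S\|\big)\le\Big(\operatorname{tr}S+\frac{m-1}2\|S\|\Big)^m .$$
Choose $m=\lfloor2\log d\rfloor+1$. Then $d^{1/m}\le e^{1/2}$, and hence
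$$\mathbb E\|X\|\le e^{5/4+\gamma/2}\sqrt{\operatorname{tr}S+\|S\|\log d}.$$

Finally, set $\sigma_i=\operatorname{sign}\operatorname{Re}g_i$. Then $\mathbb E[g_i\mid\sigma_i]=\sigma_i/\sqrt\pi$, so Jensen's inequality gives $\mathbb E\|\sum_i\sigma_iK_i\|\le\sqrt\pi\,\mathbb E\|X\|$. The claim follows from $\sqrt\pi\,e^{5/4+\gamma/2}<8.3$. ∎

**Proof of Lemma 4.7.** Write $k_1=\tilde ka$ with $\|a\|=1$. Choose vectors $\psi_i$ with $\langle\psi_i,\psi_j\rangle=\tilde k(x_i,x_j)$, so that $\sum_i\|\psi_i\|^2=n\bar\kappa$. Apply Lemma 4.3 with $\Phi_i=\psi_i\otimes a^{1/2}$, and multiply the resulting vector by $I\otimes a^{1/2}$. For each $(f,p)$, this gives a vector $w=\sum_lw_l\otimes e_l$ with
$$\|w\|\le B,\qquad f(x_i)p=(\langle\psi_i,w_l\rangle)_{l=1}^d\in\mathbb R^d .$$

*Bound for $R_2$.* We combine Gaussian averaging with the peeling argument for homogeneous activations [15]. The scalar case of (F2) gives
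$$R_2\le2C\,\mathbb E_\sigma\sup_{f,p}\sum_i\sigma_i\|f(x_i)p\|.$$
Let $\xi\sim N(0,I_d)$ and $w_\xi=\sum_l\xi_lw_l$, so that $\mathbb E\|w_\xi\|\le B$. Then
$$\sum_i\sigma_i\|f(x_i)p\|=\sqrt{\frac\pi2}\;\mathbb E_\xi\sum_i\sigma_i|\operatorname{Re}\langle\psi_i,w_\xi\rangle|\le\sqrt{\frac\pi2}\,B\sup_{\|v\|\le1}\sum_i\sigma_i|\operatorname{Re}\langle\psi_i,v\rangle| .$$
By scalar contraction again, the last supremum has expectation at most $\mathbb E\|\sum_i\sigma_i\psi_i\|\le\sqrt{n\bar\kappa}$. This proves the bound for $R_2$.

*Bound for $R_1$.* Put
$$Q=B^{-2}I+(nC^2)^{-1}\sum_i\psi_i\psi_i^*,\qquad\chi_i=Q^{-1/2}\psi_i .$$
Then
$$\|(Q^{1/2}\otimes I)w\|^2=\frac{\|w\|^2}{B^2}+\frac1{nC^2}\sum_i\|f(x_i)p\|^2\le2 .$$
Moreover, $\langle f(x_i)p,y_ip\rangle=\langle(Q^{1/2}\otimes I)w,\chi_i\otimes y_ip\rangle$. Hence $R_1\le\sqrt2\,\mathbb E\|\sum_i\sigma_i\chi_i\otimes y_i\|$.

The operator $S=\sum_i\chi_i\chi_i^*$ satisfies $\operatorname{tr}S\le B^2n\bar\kappa$ and $\|S\|\le nC^2$. Proposition 4.6 and $8.3\sqrt2<12$ finish the proof. ∎

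**Proof of Theorem 4.5.** Lemmas 4.2 and 4.7 give
$$R\le24(C+E)\sqrt n\,\big(B\sqrt{\bar\kappa}+E\sqrt{\log d}\big).$$
Insert this into the first claim of Lemma 4.2. ∎

### A.3 Lower bounds

**Proof of Lemma 5.2.** The case $L=1$ is immediate. For $2\le j\le L$, put $r_j=B_L/(B_j\cdots B_L)$ and
$$\theta_j(x)=\frac{\operatorname{Re}x}{\max\{1,\|\operatorname{Re}x\|/r_j\}},\qquad k_j(x,x')=\theta_j(x)\theta_j(x')^*,$$
where $\operatorname{Re}$ acts entrywise. The kernel $k_L$ is normalized because $r_L=1$. Also, $\theta_j=\phi_j(r_jI)/r_j\in\mathcal M_j$ and $\langle\theta_j,\theta_j\rangle=I$.

Let $j<L$, and let $f\in\mathcal M_j$ be real with $\sup_x\|f(x)\|\le r_{j+1}$. Then
$$\phi_{j+1}(f(x))=\theta_{j+1}\cdot f(x)^*=\theta_{j+1}\cdot\langle f,\phi_j(x)\rangle .$$
Thus $P_f$ exists, is given by $P_fu=\theta_{j+1}\cdot\langle f,u\rangle$, and has norm at most $\|f\|$.

Take $f_1=h/(B_2\cdots B_L)$ and $f_j=B_j\theta_j$ for $j\ge2$. Each $f_j$ has norm at most $B_j$, and for $j<L$ its values have norm at most $r_{j+1}$. Therefore $f_j\in\mathcal F_j$. Each $\theta_{j+1}$ fixes the values of $f_j$, so $f_L\circ\cdots\circ f_1=h$. ∎

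We also need a standard estimate, whose proof we include.

**Lemma A.2.** *Let $d\ge2$, and let $S_1,\dots,S_d$ be independent, each a sum of $N$ independent uniform signs. Then $\mathbb E\max_jS_j\gtrsim\min\{N,\sqrt{N\log d}\}$.*

*Proof.* Assume $N\ge1$ and let $\ell=\min\{N,\lceil\log d/\log(32/3)\rceil\}$. Split each sum into $\ell$ blocks of size at least $N/(2\ell)$. By the Paley–Zygmund inequality and symmetry, a block of size $s$ has sum at least $\sqrt s/2$ with probability at least $3/32$. Hence
$$\mathbb P\big(S_j\ge\sqrt{N\ell/8}\big)\ge(3/32)^\ell\ge\frac3{32d}.$$
With probability at least $(1-e^{-3/64})/2$, this event occurs for some $j\ge2$ while $S_1\le0$. The variable $\max_jS_j-S_1$ is nonnegative and has the same mean as $\max_jS_j$. The claim follows. ∎

**Proof of Theorem 5.1.** *Upper bounds.* Under the normalization, $\Gamma\le\log(1+d)\le2\log d$. Lemma 4.2 and (4) give $W\lesssim CB\sqrt{(\log d)/n}$. Trivially, $W\le(C+E)^2\le4C^2$.

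For $W_{\rm sep}$, combine Lemmas 4.2 and 4.7 with the trivial bounds $R_2\le nC^2$ and $2R_1+R_0\le3nCE$. This gives
$$\frac{R_2}n\lesssim C\min\Big\{C,\frac B{\sqrt n}\Big\},\qquad\frac{2R_1+R_0}n\lesssim E\min\Big\{C,\frac B{\sqrt n}\Big\}+CE\min\Big\{1,\sqrt{\frac{\log d}n}\Big\},$$
and the upper bound follows because $E\le C$.

*Preparation for the lower bounds.* We use the hidden kernels of Lemma 5.2. Finite input sets are identified with subsets of $\mathcal A$, and kernels on them are extended by zero. Let $m=\min\{n,\lfloor B^2/C^2\rfloor\}$, so that $m\ge\min\{n,B^2/(2C^2)\}$.

If $b_1,\dots,b_n$ are independent and uniform on $[m]$, each count $N_b=\#\{i:b_i=b\}$ is binomial with mean $n/m\ge1$. The Paley–Zygmund inequality gives
$$\mathbb P\big(N_b\ge n/(2m)\big)\ge1/8.\tag{5}$$

*General kernels.* Let $x=(b,\xi)$ be uniform on $[m]\times\{0,1\}^d$, let $y=0$, and let
$$k_1\big((b,\xi),(b',\xi')\big)=\mathbf 1_{b=b'}\operatorname{diag}(\xi)\operatorname{diag}(\xi').$$
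For $J:[m]\to[d]$, put $h_J=C\sum_b\phi_1(b,(1,\dots,1))\,e_{J(b)}e_1^*$. Then $\|h_J\|=C\sqrt m\le B$ and $h_J(b,\xi)=C\xi_{J(b)}e_{J(b)}e_1^*$. Hence $h_J\in\mathcal F_L^{\rm deep}$.

Since $|h_J(b,\xi)|^2=C^2\xi_{J(b)}e_1e_1^*$, we have
$$\max_J\big(\|\Lambda(h_J)\|-\|\hat\Lambda(h_J)\|\big)=\frac{C^2}{2n}\sum_{b=1}^m\max_{j\le d}\sum_{i:b_i=b}(1-2\xi_{ij}).$$
Condition on the $b_i$ and apply Lemma A.2 and (5). The expectation is $\gtrsim C^2\min\{1,\sqrt{m(\log d)/n}\}$, which gives the lower bound for $W$.

*Separable kernels, first term.* Let $x=(b,\eta)$ be uniform on $[m]\times\{\pm1\}$, let $y=0$, and let $k_1(x,x')=\mathbf 1_{x=x'}I$. For $s\in\{\pm1\}^m$, the function $h_s(b,\eta)=C\mathbf 1_{\eta\ne s_b}e_1e_1^*$ has norm $C\sqrt m$ and belongs to $\mathcal F_L^{\rm deep}$. The largest gap among these functions is
$$\frac{C^2}{2n}\sum_{b=1}^m\Big|\sum_{i:b_i=b}\eta_i\Big|.$$
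Khintchine's inequality and (5) give $W_{\rm sep}\gtrsim C^2\sqrt{m/n}\gtrsim C\min\{C,B/\sqrt n\}$.

*Separable kernels, second term.* Let $k_1\equiv I$ and $y=E\operatorname{diag}(\eta)$, with $\eta$ uniform on $\{\pm1\}^d$. The constant functions $0$ and $Ce_je_j^*$ belong to $\mathcal F_L^{\rm deep}$. Their gaps are $0$ and $\min\{2CE\bar\eta_j,C^2\}$, respectively, where $\bar\eta_j$ is the sample mean of the $j$th sign.

Since $E\le C$, the largest gap is at least $CE\max_j\bar\eta_j$. Lemma A.2 gives $W_{\rm sep}\gtrsim CE\min\{1,\sqrt{(\log d)/n}\}$. The maximum of the two lower bounds for $W_{\rm sep}$ is at least half their sum. ∎

**Proof of Proposition 5.3.** Let $k_1\equiv e_1e_1^*$, so that $\tau=1$, and use the hidden kernels of Lemma 5.2. Let $y=\operatorname{diag}(0,\xi_2,\dots,\xi_d)$ with independent uniform $\xi_j\in\{0,1\}$.

For $j\ge2$, the constant function $h_j=e_1e_j^*$ has norm $1$ in $\mathcal M_1$ and belongs to $\mathcal F_L^{\rm deep}$. Since $h_j^*y=0$, we have $|h_j-y|^2=e_je_j^*+y^2$. Thus $\|\Lambda(h_j)\|=3/2$.

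With probability $1-(1-2^{-n})^{d-1}\ge1-e^{-3}>0.95$, some coordinate $\xi_j$ vanishes on the entire sample. For that $j$, we have $\|\hat\Lambda(h_j)\|=1$. ∎
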